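# On the Backward Stability and High Relative Accuracy of Randomized Block Jacobi Methods for Pairs of Positive Definite Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract** We analyze rounding errors in the block Jacobi method for $Ax=\lambda Bx$ with real symmetric positive definite $A$, $B$ of order $n$. Both the two-sided method and the one-sided method for the generalized singular value decomposition are treated, with the transformations applied in factored form. The pivot pairs are either drawn uniformly at random or taken from an arbitrary cyclic strategy. In the second case the blocks have equal size, and a coin decides after each step whether the two pivot blocks are exchanged. Although its transformations are not orthogonal, the method is backward stable. With probability at least $1-\eta$, the computed eigenvalues are exact for one nearby pair. Its distance from the data, measured after diagonal scaling, is at most the unit roundoff $u$ times a polynomial in $n$, $\log(1/u)$ and $1/\eta$. No condition number or growth factor enters this bound, but data that are numerically singular after scaling must first be slightly perturbed. High relative accuracy follows, with a bound that involves only the condition numbers of the scaled input. Analogous results hold for the hyperbolic Jacobi method, where $A$ is diagonal and indefinite.

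**Keywords** generalized eigenvalue problem · block Jacobi method · backward stability · high relative accuracy

**Mathematics Subject Classification** 65F15 · 65G50

## 1 Introduction

This paper studies the accuracy, in floating-point arithmetic, of block Jacobi methods for the problem

$$Ax=\lambda Bx,\qquad x\ne0,$$

with symmetric positive definite $A$ and $B$. If $A=F^TF$ and $B=G^TG$, the numbers $\sqrt\lambda$ are the generalized singular values of $(F,G)$.

A block Jacobi method repeatedly selects two blocks of indices and diagonalizes the corresponding submatrices of $A$ and $B$ by one congruence. Its one-sided version is efficient on parallel machines [9], [10]. Hari proved convergence in exact arithmetic under the generalized serial strategies, first for element-wise methods [5] and then for the block method [6]. The latter proof needs a condition on the transformations, which is enforced by permuting their columns. The paper [6] leaves open whether the block method has high relative accuracy.

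There are two obstacles. The first already occurs for one matrix. The analysis of Demmel and Veselić [2] bounds the relative errors by the scaled condition numbers of *all iterates*, and these are not known in advance. Analyses of this type exist for the element-wise Hari–Zimmermann method [8] and for the hyperbolic Jacobi method [12], [13]. The second obstacle is the loss of orthogonality. An error made in step $k$ is carried back to the data by the inverse of the product of the earlier transformations, and nothing in the method visibly keeps that inverse bounded. We know of no backward error bound for these methods that is free of condition numbers and growth factors. Drmač [4] obtains high relative accuracy by another route, reducing the pair to a single matrix.

The closest earlier work is that of Detherage and Shah [3]. For one positive definite matrix and uniformly random pivots, they overcome the first obstacle. They show that $\operatorname{tr}(B_S^{-1})-n$ decreases geometrically in expectation, where $B_S$ is the iterate scaled to unit diagonal. We take this potential, and the idea of averaging over the pivot, from their paper.

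Here we overcome both obstacles for the block method for matrix pairs. Besides random pivots, we admit every cyclic strategy on blocks of equal size, provided that the column permutation of [6] is replaced by a random exchange of the two pivot blocks. The main new fact is Proposition 3.3. In exact arithmetic, *every column of the scaled inverse of the accumulated transformation has mean square norm exactly one*, at every step and for every input. Local errors are therefore not amplified, in mean square, on their way back to the data.

For the implementation of Section 2.2, this gives the following with probability at least $1-\eta$.

- The scaled backward error is at most $u$ times a polynomial in $n$, $\log(1/u)$ and $1/\eta$.
- The relative error of every eigenvalue is bounded in terms of this backward error and the condition numbers of the scaled input.
- This accuracy is reached after $O(\log(1/u))$ sweeps with random pivots, and after $O(m\log m\log(1/u))$ sweeps with a cyclic strategy on $m$ blocks.

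The scaled data must not be numerically singular, in the sense of (4.3). For backward stability, a small initial perturbation removes this assumption. The polynomials are crude, and we make no claim about cyclic methods without exchanges.

Section 2 describes the strategies and the implementation. Section 3 contains the probabilistic estimates, which do not depend on the implementation. Section 4 proves the main results, and Section 5 lists what remains open.

## 2 Randomized Block Jacobi Methods

Let $\pi=(n_1,\dots,n_m)$, $m\ge2$, be a partition of $n$, and put

$$M=m(m-1)/2,\qquad p=\max_{r<t}(n_r+n_t).$$

The blocks of a matrix $X$ are denoted by $X_{rt}$. A symmetric matrix is *normalized* if its diagonal blocks are identity matrices. We write $\|\cdot\|$ for the spectral or Euclidean norm. The symbol $O(\cdot)$ hides only absolute constants, and for matrices it refers to the Frobenius norm.

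We use the standard model of arithmetic, in which each operation, including the square root, has relative error at most $u$. Underflow and overflow are excluded. Let $L=\lceil\log_2(1/u)\rceil$.

A diagonal congruence brings $(A,B)$ to the form $(DA_SD,\,B_S)$, where $A_S$, $B_S$ have unit diagonal and $D$ is positive diagonal. In the one-sided version $A_S=F_S^TF_S$ and $B_S=G_S^TG_S$, where $F_S$, $G_S$ are square with unit columns and are stored with relative errors $O(u)$. Rounding errors in this scaling amount to relative perturbations $O(u)$ of the elements of the data. We therefore regard the scaled data as the input.

The iterates are kept in the same form,

$$(D_kA_kD_k,\;B_k),\qquad k\ge-m,$$

and for $k=-m$ this is the input. Step $k$ acts on a set of *pivot indices* and turns the corresponding principal submatrices of $A_k$ and $B_k$ into the identity. The preliminary steps $k=-m,\dots,-1$ treat the $m$ blocks one at a time, so that $A_0$ and $B_0$ are normalized. For $k\ge0$ the pivot indices form two blocks $i<j$, and $(i,j)$ is the *pivot pair*. A *sweep* consists of $M$ such steps. An *elementary block matrix* differs from the identity only in its pivot submatrix.

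### 2.1 Pivot Strategies

We consider two kinds of strategy and attach an integer $T$ to each.

**(R)** The partition is arbitrary, and the pivot pairs are independent and uniformly distributed. We put $T=M$.

**(C)** All blocks have the same size, and the pivot pairs run periodically through a fixed ordering of the $M$ pairs. After each step $k\ge0$, an independent fair coin decides whether blocks $i$ and $j$ are exchanged. We put $T=M\lceil2m\ln(4M)\rceil$.

Index the components of $w\in\mathbb R^M$ by unordered pairs of blocks. Let $P_{ij}$ be the linear map that sets $w_{ij}$ to zero, replaces $w_{is}$ and $w_{js}$ by their mean for each $s\ne i,j$, and keeps the other components. It is an orthogonal projection, and it does not increase the 1-norm.

**Lemma 2.1** *Under (C), the product of the maps $P_{ij}$ belonging to any $T$ consecutive steps has 1-norm at most $1/2$.*

*Proof* We use the usual argument for cyclic products of projections. Let $w^0,\dots,w^M$ be the successive images of $w^0$ during $M$ consecutive steps. Then

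$$\sum_l\|w^{l+1}-w^l\|^2=\|w^0\|^2-\|w^M\|^2 .$$

Each component vanishes at some moment, and at most $2m-3$ of the steps change it. By the Cauchy–Schwarz inequality,

$$(w^0_{rt})^2\le2m\sum_l(w^{l+1}_{rt}-w^l_{rt})^2.$$

Summation gives $\|w^M\|^2\le(1-\frac1{2m})\|w^0\|^2$. Hence the product over $T$ steps has spectral norm at most $(4M)^{-1/2}$. Its 1-norm is at most $\sqrt M$ times larger. □

### 2.2 Implementation

A hat denotes the pivot submatrix of $A_k$, $B_k$, $D_k$, or the pivot columns of the factors. One step has three parts.

1. Compute upper triangular matrices $R_A$, $R_B$. In the two-sided version they are the Cholesky factors of $\hat A$, $\hat B$. In the one-sided version they come from the Householder factorizations $\hat F=Q_AR_A$, $\hat G=Q_BR_B$ (cf. [9]).
2. Use a *kernel algorithm* to compute the singular value decomposition $R_A\hat DR_B^{-1}=U\hat D'V^T$. Replace $\hat D$ by $\hat D'$.
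3. In the one-sided version, replace $\hat F$, $\hat G$ by $Q_AU$, $Q_BV$. In the two-sided version, set $\hat A$ and $\hat B$ to the identity. For each non-pivot column of $A_k$ and $B_k$, replace the parts $a$, $b$ that lie in the pivot rows by $U^T(R_A^{-T}a)$, $V^T(R_B^{-T}b)$, and copy them to the symmetric positions.

In exact arithmetic this is the step of [6], with pivot transformation $\hat Z=R_B^{-1}V$. The matrix $\hat Z$ is never formed. The updates are still Level 3 BLAS operations.

**Definition 2.2** A kernel input of order at most $p$ is *$\varepsilon$-admissible* if the columns of $R_A$, $R_B$ have norms in $[1/2,2]$ and their singular values are at least $\varepsilon$. The kernel is *$(\varepsilon,\zeta)$-accurate* if, on each such input and with probability at least $1-\zeta$, it returns $U$, $V$ and a positive diagonal $\hat D'$ such that

$$(R_A+E_A)\hat D(R_B+E_B)^{-1}=\tilde U\hat D'\tilde V^T. \tag{2.1}$$

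Here $\tilde U$, $\tilde V$ are orthogonal, and $E_A$, $E_B$, $U-\tilde U$, $V-\tilde V$ have Frobenius norm at most $\varepsilon$. Otherwise the call *fails*. Each call uses fresh random choices.

Accurate kernels are constructed in Section 4.

## 3 The Propagation of Errors

The estimates of this section concern one sequence of matrices. They will be applied to $(A_k)$ and to $(B_k)$ separately.

**Definition 3.1** A *perturbed process* is a random sequence of normalized positive definite matrices $B_k$, $k\ge0$, with $B_0$ fixed, such that

$$B_k+H_k=Y_k^TB_{k+1}Y_k. \tag{3.1}$$

Here $H_k$ is symmetric, $Y_k$ is a nonsingular elementary block matrix, and the pivot submatrix of $B_{k+1}$ is the identity.

Under (R), the pivot pair of step $k$ is independent of everything belonging to earlier steps. Under (C), $H_k$ and provisional values of $B_{k+1}$, $Y_k$ are fixed before the coin of step $k$ is tossed. An exchange replaces these values by $\Pi B_{k+1}\Pi^T$ and $\Pi Y_k$, where $\Pi$ swaps the pivot blocks.

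Thus the perturbations may depend on the past in any way, but they cannot anticipate later random choices.

For symmetric $B$, $X$ define $w(B,X)\in\mathbb R^M$ by

$$w_{rt}(B,X)=2\operatorname{tr}(B_{rt}X_{tr}).$$

This map is bilinear and ignores the diagonal blocks of both arguments. The Cauchy–Schwarz inequality gives

$$\|w(B,X)\|_1\le\|B\|_F\|X\|_F. \tag{3.2}$$

Let $\langle w\rangle$ be the sum of the components of $w$. For normalized $B$,

$$\langle w(B,X)\rangle=\operatorname{tr}(BX)-\operatorname{tr}X. \tag{3.3}$$

**Lemma 3.2** *Consider a perturbed process. Let $X_k$, $\tilde X_k$ be symmetric matrices with $X_0$ fixed and $X_{k+1}=Y_k\tilde X_kY_k^T$. Suppose that $\tilde X_k$ is determined by $X_k$, $B_k$ and $H_k$. Put*

$$w_k=w(B_k,X_k),\qquad e_k=w(B_k+H_k,\tilde X_k)-w_k,\qquad \rho_k=2^{-\lfloor k/T\rfloor}.$$

*Then*

$$|\mathbb E\langle w_k\rangle|\le\rho_k\|w_0\|_1+\sum_{l=0}^{k-1}\rho_{k-1-l}\,\mathbb E\|e_l\|_1. \tag{3.4}$$

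*Proof* Fix $k$. Let $J$ be the set of pivot indices and $\hat Y$ the pivot submatrix of $Y_k$. For a block $s\ne i,j$,

$$(B_k+H_k)_{sJ}=(B_{k+1})_{sJ}\hat Y,\qquad (X_{k+1})_{Js}=\hat Y(\tilde X_k)_{Js}.$$

Hence $(B_{k+1})_{sJ}(X_{k+1})_{Js}=(B_k+H_k)_{sJ}(\tilde X_k)_{Js}$. Write $w'=w_{k+1}$ and $\tilde w=w_k+e_k$, and take traces. For $s,t\ne i,j$ we have

$$w'_{ij}=0,\qquad w'_{is}+w'_{js}=\tilde w_{is}+\tilde w_{js},\qquad w'_{st}=\tilde w_{st}. \tag{3.5}$$

These relations hold however ill conditioned $\hat Y$ is.

Under (C), an exchange swaps $w'_{is}$ with $w'_{js}$ and does not affect $\tilde w$. By (3.5), the mean of $w'$ over the coin is $P_{ij}\tilde w$. Therefore $\mathbb Ew_{k+1}=P_{ij}(\mathbb Ew_k+\mathbb Ee_k)$, and (3.4) follows from Lemma 2.1.

Under (R), relation (3.5) gives $\langle w'\rangle=\langle\tilde w\rangle-\tilde w_{ij}$. The pivot pair is independent of $w_k$, so

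$$\left|\mathbb E\langle w_{k+1}\rangle-(1-1/M)\,\mathbb E\langle w_k\rangle\right|\le\mathbb E\|e_k\|_1 .$$

Since $(1-1/M)^k\le\rho_k$, we again obtain (3.4). □

**Proposition 3.3** *Consider a perturbed process with $\|H_k\|_F\le h$ for all $k$. Let $x_0$ be a fixed vector that vanishes outside one block, and let $x_{k+1}=Y_kx_k$. Then*

$$\mathbb E\|x_k\|^2\le(1+2h)^k\|x_0\|^2 .$$

*Equality holds if $h=0$.*

*Proof* Apply Lemma 3.2 with $X_k=\tilde X_k=x_kx_k^T$. The matrix $X_0$ is block diagonal, so $w_0=0$. Moreover $e_l=w(H_l,X_l)$, so $\|e_l\|_1\le h\|x_l\|^2$. By (3.3) and (3.1),

$$\|x_k\|^2=x_k^TB_kx_k-\langle w_k\rangle=\|x_0\|^2+\sum_{l<k}x_l^TH_lx_l-\langle w_k\rangle .$$

Taking expectations and using (3.4), we find

$$\left|\mathbb E\|x_k\|^2-\|x_0\|^2\right|\le2h\sum_{l<k}\mathbb E\|x_l\|^2 .$$

Both assertions follow by induction. □

Next we control the condition numbers and the convergence, using the potential of [3]. Let $B$ be normalized and positive definite, with eigenvalues $\mu_1,\dots,\mu_n$. Since $\operatorname{tr}B=n$,

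$$\Gamma(B):=\operatorname{tr}B^{-1}-n=\sum_l(\mu_l+\mu_l^{-1}-2)=\sum_l\frac{(\mu_l-1)^2}{\mu_l}.$$

Consequently, with $\Gamma=\Gamma(B)$,

$$\|B^{\pm1}\|\le\Gamma+2,\qquad \|B^{\pm1}-I\|_F^2\le\Gamma(\Gamma+2). \tag{3.6}$$

Also $\|B-I\|_F\le n$, because no element of $B$ exceeds one in modulus.

**Proposition 3.4** *Let $\theta=1/(160nT)$. Consider a perturbed process in which, for all $k$,*

$$\|H_k\|_F\le h\le\theta,\qquad \|B_k^{-1/2}H_kB_k^{-1/2}\|_F\le\theta .$$

*Then*

$$\mathbb E\,\Gamma(B_k)\le4n^2\|B_0^{-1}\|\,2^{-k/(2T)}+13000\,T^2h^2. \tag{3.7}$$

*Proof* Apply Lemma 3.2 with $X_k=B_k^{-1}$ and $\tilde X_k=(B_k+H_k)^{-1}$. Then $\langle w_k\rangle=-\Gamma(B_k)$, and (3.2) gives $\|w_0\|_1\le W:=n^2\|B_0^{-1}\|$.

We estimate $e_k$, omitting the index. Put $\Theta=B^{-1/2}HB^{-1/2}$ and

$$\Delta=(B+H)^{-1}-B^{-1}=-B^{-1/2}(I+\Theta)^{-1}\Theta B^{-1/2}.$$

By (3.6), $\|\Delta\|_F\le2(\Gamma+2)\min\{\theta,(\Gamma+2)h\}$. From $e=w(H,B^{-1}+\Delta)+w(B,\Delta)$ and (3.2) we get

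$$\|e\|_1\le h\left(\|B^{-1}-I\|_F+\|\Delta\|_F\right)+\|B-I\|_F\|\Delta\|_F .$$

If $\Gamma>1$, then $\|\Delta\|_F\le6\theta\Gamma$, and

$$\|e\|_1\le(3+6n)\theta\Gamma\le\frac{\Gamma}{20T}.$$

If $\Gamma\le1$, then $\|\Delta\|_F\le18h$, and

$$\|e\|_1\le33h\sqrt\Gamma+18h^2\le\frac{\Gamma}{20T}+5500\,Th^2 .$$

Hence $\gamma_k=\mathbb E\,\Gamma(B_k)$ satisfies

$$\gamma_k\le\rho_kW+\sum_{l<k}\rho_{k-1-l}\left(\frac{\gamma_l}{20T}+5500\,Th^2\right).$$

Let $z=2^{-1/(2T)}$. We have $\rho_{s-1}\le2z^{2s}$ for $s\ge1$, as well as $\sum_{s\ge0}\rho_s=2T$ and $\sum_{s\ge1}z^s\le3T$. If (3.7) holds for all indices below $k$, then

$$\gamma_k\le2Wz^k+\frac{8W}{20T}\,3Tz^k+(1300+11000)\,T^2h^2 .$$

This proves (3.7) by induction. □

## 4 Backward Stability and High Relative Accuracy

We use the following standard results from [7, Section 3.5, Theorems 8.5, 10.3, 10.7, 19.4 and Lemma 19.3], for $u$ small compared with the reciprocals of the dimension factors shown.

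- A product $V^Tx$ of order $q$ is computed with error at most $O(qu)|V|^T|x|$.
- The computed solution of a triangular system $R^Tx=b$ of order $q$ satisfies $(R+\delta R)^Tx=b$ with $|\delta R|\le O(qu)|R|$.
- Let a positive definite matrix of order $q$ have unit diagonal and smallest eigenvalue above a suitable constant times $q^2u$. Then its Cholesky factorization runs to completion, with backward error $O(q^2u)$.
- Householder factorization of an $n\times q$ matrix $X$ gives $X+\delta X=\tilde QR$, where $\tilde Q$ has orthonormal columns and $\|\delta X\|_F=O(nqu)\|X\|_F$. The product $\tilde QV$ is computed with error $O(nqu)\|V\|_F$.

To treat the two versions together, put

$$\chi(B)=\|B^{-1}\|^{\nu},\qquad \nu=\begin{cases}1&\text{in the two-sided version,}\\ 1/2&\text{in the one-sided version.}\end{cases}$$

For $B$ with unit diagonal, $\chi(B)\ge1$.

In the two-sided version, $A_k$ and $B_k$ are the stored matrices. In the one-sided version, $A_k=F_k^TF_k$ and $B_k=G_k^TG_k$, where $F_k$, $G_k$ are constructed inductively in the next proof, starting from $F_S$, $G_S$. They have unit columns, and each of their block columns is within $O(\varepsilon)$ of the stored one. In both versions $D_k$ is the stored diagonal matrix.

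**Lemma 4.1** *Let the kernel be $(\varepsilon,\zeta)$-accurate with $\varepsilon\ge np^2u$. Put $h=c_0n\varepsilon$, where $c_0$ is a sufficiently large absolute constant. Suppose that $h\chi(A_k)$ and $h\chi(B_k)$ are at most $1/2$.*

*Then the kernel input in step $k$ is $\varepsilon$-admissible. Unless the call fails, the pivot submatrix of $B_{k+1}$ is the identity, and (3.1) holds with a nonsingular elementary block matrix $Y_k$ and*

$$\|H_k\|_F\le h,\qquad \|B_k^{-1/2}H_kB_k^{-1/2}\|_F\le h\chi(B_k). \tag{4.1}$$

*In the one-sided version we also have*

$$G_k+E_k=G_{k+1}Y_k,\qquad \|E_k\|_F\le h. \tag{4.2}$$

*The same statements hold for $A_k$ and $F_k$, with $D_{k+1}Y_kD_k^{-1}$ in place of $Y_k$.*

*Proof* Let $q\le p$ be the number of pivot indices. The factorizations in part 1 of the step have backward errors $O(\varepsilon)$. The matrices being factored have smallest singular value at least $2h-O(\varepsilon)$. For large $c_0$, the factorizations therefore succeed and the kernel input is admissible.

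With the matrices from (2.1), define

$$\hat Y=\tilde V^T(R_B+E_B).$$

Then $\tilde U^T(R_A+E_A)=\hat D'\hat Y\hat D^{-1}$. So the argument for $A_k$ is the same as the one for $B_k$, which we now give. An exchange commits no error and can be ignored.

*Two-sided version.* We have $\hat Y^T\hat Y=\hat B+O(\sqrt q\,\varepsilon)$. Let $b$ be the part of a non-pivot column that lies in the pivot rows. The triangular solve gives $(R_B+\delta R)^Tx=b$, where

$$(R_B+\delta R)^T(R_B+\delta R)=\hat B+O(q^2u)\succeq\hat B/2 .$$

Since $B_k$ is positive definite with unit diagonal, it follows that $\|x\|^2\le2b^T\hat B^{-1}b\le2$. The new column is therefore $b'=\tilde V^Tx+O(\varepsilon)$, and

$$\hat Y^Tb'=(R_B+E_B)^Tx+O(\sqrt q\,\varepsilon)=b+O(\sqrt q\,\varepsilon).$$

Thus $H_k=Y_k^TB_{k+1}Y_k-B_k=O(n\varepsilon)$, which gives both inequalities in (4.1).

*One-sided version.* Obtain $G_{k+1}$ from $G_k$ by replacing the pivot columns with $\tilde Q_B\tilde V$. These columns are orthonormal. They are within $O(\varepsilon)$ of the newly stored columns, with a constant that does not depend on earlier steps. Furthermore,

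$$\tilde Q_B\tilde V\hat Y=\tilde Q_B(R_B+E_B)=\hat G_k+O(\varepsilon).$$

So (4.2) holds with $E_k=O(\varepsilon)$, and

$$H_k=G_k^TE_k+E_k^TG_k+E_k^TE_k=O(\sqrt n\,\varepsilon).$$

Finally, $G_kB_k^{-1/2}$ is orthogonal. Hence the second norm in (4.1) equals $\|G_k^{-T}H_kG_k^{-1}\|_F$, which is at most $3\|E_k\|_F\,\chi(B_k)$. □

The next lemma supplies the kernel of the element-wise method, in which all $n_r=1$. Passing to the explicit quotient is a familiar device, see [1], [4].

**Lemma 4.2** *For orders one and two there is a deterministic $(O(u),0)$-accurate kernel.*

*Proof* Order one is trivial. For order two, write

$$R_A=\begin{bmatrix}f_1&f_2\\0&f_3\end{bmatrix},\qquad R_B=\begin{bmatrix}g_1&g_2\\0&g_3\end{bmatrix},\qquad \hat D=\operatorname{diag}(d_1,d_2).$$

Compute $S=R_A\hat DR_B^{-1}$ from

$$s_{11}=f_1d_1/g_1,\quad s_{22}=f_3d_2/g_3,\quad s_{12}=(f_2d_2-s_{11}g_2)/g_3,\quad s_{21}=0 .$$

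The computed $S$ is exact after relative changes $O(u)$ in $f_1$, $f_3$, $f_2$ and $g_2$.

Identify $\mathbb R^2$ with $\mathbb C$. Any real matrix $S$ of order two acts as $z\mapsto\alpha z+\alpha'\bar z$, where

$$2\alpha=s_{11}+s_{22}+\mathrm i(s_{21}-s_{12}),\qquad 2\alpha'=s_{11}-s_{22}+\mathrm i(s_{21}+s_{12}).$$

Let $\varphi=\alpha/|\alpha|$ and $\psi=\alpha'/|\alpha'|$, where $0/0$ is read as $1$. Put $\omega=\psi/\varphi$ and let $v^2=\omega$. Then

$$Sv=\sigma_1\varphi v,\qquad S(\mathrm iv)=\sigma_2\,\mathrm i\varphi v,$$

where $\sigma_1=|\alpha|+|\alpha'|$ and $\sigma_2=|\alpha|-|\alpha'|=\det S/\sigma_1$. Up to the sign of $\sigma_2$, this is a singular value decomposition.

The determinant and the real and imaginary parts of $\alpha$, $\alpha'$ are obtained with relative errors $O(u)$. So are $\sigma_1$ and $\sigma_2=\det S/\sigma_1$. We compute $v$ by normalizing the larger of $1+\omega$ and $\mathrm i(1-\omega)$. This gives $v$ and $\varphi v$ with errors $O(u)$.

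The computed singular values equal the exact ones multiplied by a diagonal matrix $I+\Omega$ with $\Omega=O(u)$. Multiplying $R_A+E_A$ from the left by $\tilde U(I+\Omega)\tilde U^T$ absorbs this error and changes $E_A$ by $O(u)$. □

We can now prove the main theorem.

**Theorem 4.3** *Let $A_S$, $B_S$ be positive definite and let $0<\eta<1$. Apply the method of Section 2.2 under (R) or (C), with an $(\varepsilon,\zeta)$-accurate kernel and $\varepsilon\ge np^2u$. Put*

$$K=8TL,\qquad \beta=c\,n^2K\varepsilon/\eta,$$

*where $c$ is a sufficiently large absolute constant. Assume that*

$$n^3T\beta\,\max\{\chi(A_S),\chi(B_S)\}\le1. \tag{4.3}$$

*Then, with probability at least $1-\eta-2K\zeta$, the method reaches the iterate with index $K$, and the following assertions hold.*

(i) *In the two-sided version there are a nonsingular $C$ and symmetric $\Delta A$, $\Delta B$ of Frobenius norm at most $\beta$ such that*

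$$D(A_S+\Delta A)D=C^TD_K^2C,\qquad B_S+\Delta B=C^TC .$$

(ii) *In the one-sided version there are a nonsingular $C$, orthogonal $\tilde U$, $\tilde V$, and $\Delta F$, $\Delta G$ of Frobenius norm at most $\beta$ such that*

$$(F_S+\Delta F)D=\tilde UD_KC,\qquad G_S+\Delta G=\tilde VC .$$

*The final stored factors are within $\beta$ of $\tilde U$ and $\tilde V$ in the Frobenius norm.*

(iii) *Let $\lambda_l$ be the eigenvalues of $(DA_SD,B_S)$ and $\tilde\lambda_l$ the diagonal elements of $D_K^2$, both in nonincreasing order. Then*

$$\frac{|\tilde\lambda_l^{\nu}-\lambda_l^{\nu}|}{\lambda_l^{\nu}}\le2\beta\,\big(\chi(A_S)+\chi(B_S)\big),\qquad 1\le l\le n .$$

*Proof* Let $h$ be as in Lemma 4.1 and $\theta$ as in Proposition 3.4. We write the estimates for $(B_k)$. The same ones hold for $(A_k)$. By (4.3),

$$h=\frac{c_0}{c}\,\frac{\beta\eta}{nK},\qquad h\le h\chi(B_S)\le\frac{c_0}{c}\,\frac{\eta}{n^4TK}. \tag{4.4}$$

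For large $c$, this gives $h\le\theta$ and $Kh\le1/2$. Define

$$C_{-m}=I,\qquad C_{k+1}=Y_kC_k .$$

By Lemma 4.1, the corresponding products for $(A_k)$ are $D_kC_kD^{-1}$. There are $K+m\le2K$ kernel calls, so the probability that some call with admissible input fails is at most $2K\zeta$.

*The preliminary steps.* Suppose that no call fails in these steps. We claim that for $-m\le k\le0$,

$$\|C_k\|_F^2\le2n,\qquad \|B_k^{-1}\|\le4n\|B_S^{-1}\|. \tag{4.5}$$

This is clear for $k=-m$. If (4.5) holds for the earlier indices, then (4.4) shows that Lemma 4.1 applies to the earlier steps, with the second norm in (4.1) at most $\theta$. In each of them $\hat Y^T\hat Y=\hat B+\hat H$, so the columns of $\hat Y$ have squared norm at most $2$. The steps act on different blocks. Hence $C_k$ is block diagonal, and the first inequality holds. The second follows from

$$C_k^TB_kC_k\succeq(1-\theta)^mB_S\succeq B_S/2 .$$

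From now on we condition on the outcome of the preliminary steps.

*An auxiliary process.* Follow the computation up to the first step $k\ge0$ in which $h\chi(A_k)>\theta$, or $h\chi(B_k)>\theta$, or the kernel fails. From that step on, continue both sequences with exact steps, taking $H_k=0$ and $\hat Y=\hat B^{1/2}$ before the exchange, and likewise for $A_k$. Use the same pivot pairs and coins.

By Lemma 4.1, the two resulting sequences are perturbed processes that satisfy the hypotheses of Propositions 3.3 and 3.4. The expectations below refer to them.

Each column of $C_0$ vanishes outside one block. Proposition 3.3 therefore gives

$$\mathbb E\|C_k\|_F^2\le2n(1+2h)^K\le6n,\qquad k\le K .$$

Proposition 3.4 and (4.5) give

$$\mathbb E\,[\Gamma(B_k)+2]\le17n^3\|B_S^{-1}\| .$$

We have $2^{-K/(2T)}\le u^4$, and (4.3) implies $\|B_S^{-1}\|\le\chi(B_S)^2\le(n^3u)^{-2}$. So for $k=K$ the first term in (3.7) is at most $h^2$, and

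$$\mathbb E\,\Gamma(B_K)\le13001\,T^2h^2 .$$

By Markov's inequality and (3.6), each of the following bounds is violated with probability at most $\eta/6$:

$$\max_{0\le k<K}\|B_k^{-1}\|\le\frac{102\,Kn^3}{\eta}\,\|B_S^{-1}\|, \tag{4.6}$$

$$\sum_{k=-m}^{K-1}\|C_k\|_F^2\le\frac{72\,Kn}{\eta}, \tag{4.7}$$

$$\Gamma(B_K)\le\frac{80000\,T^2h^2}{\eta}. \tag{4.8}$$

Suppose that these bounds hold for both sequences and that no call with admissible input fails. This event has probability at least $1-\eta-2K\zeta$. By (4.6) and (4.4),

$$h\chi(B_k)\le\frac{102\,c_0}{c\,nT}\le\theta,\qquad 0\le k<K .$$

Hence the switch to exact steps never occurs, and the auxiliary process is the actual computation.

*The backward error.* Iterating (3.1), we obtain

$$B_S+\sum_{k=-m}^{K-1}C_k^TH_kC_k=C_K^TB_KC_K. \tag{4.9}$$

By (4.7), both the Frobenius norm and the trace of the sum are at most $72Knh/\eta\le1$. By (4.8) and (4.4), $\Gamma(B_K)\le1$. So (3.6) gives

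$$\|B_K^{-1}\|\le3,\qquad \|B_K-I\|_F=O(Th/\sqrt\eta).$$

Taking the trace in (4.9), we find $\|C_K\|_F^2\le3(n+1)$. Put $C=C_K$. Then

$$\Delta B:=C^TC-B_S=\sum_kC_k^TH_kC_k+C^T(I-B_K)C=O(nKh/\eta).$$

By (4.4), this has norm at most $\beta$ for large $c$. In the same way,

$$A_S+\Delta A=(D_KCD^{-1})^T(D_KCD^{-1}),\qquad \|\Delta A\|_F\le\beta .$$

This proves (i).

In the one-sided version, let $\tilde V$ be the orthogonal polar factor of $G_K$. Then $\|G_K-\tilde V\|_F\le\|B_K-I\|_F$. Iterating (4.2) gives

$$\Delta G:=\tilde VC-G_S=\sum_kE_kC_k+(\tilde V-G_K)C .$$

By (4.7) and the Cauchy–Schwarz inequality, this is again $O(nKh/\eta)$. The stored factor is within $O(\sqrt m\,\varepsilon)$ of $G_K$. The same argument gives $F_S+\Delta F=\tilde UD_KCD^{-1}$. This proves (ii).

*The relative error.* Put $a=\beta\chi(A_S)$ and $b=\beta\chi(B_S)$. By (4.3), $a,b\le1/8$. In the two-sided version, the perturbations change $x^TDA_SDx$ and $x^TB_Sx$ by relative amounts of at most $a$ and $b$. In the one-sided version, the same is true of $\|F_SDx\|$ and $\|G_Sx\|$. The minimax theorem gives

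$$\frac{1-a}{1+b}\le\frac{\tilde\lambda_l^\nu}{\lambda_l^\nu}\le\frac{1+a}{1-b},$$

and (iii) follows. □

Assertion (ii) has the same form as (2.1). So the element-wise method is itself an accurate kernel, and no assumption on the kernel need remain. We call the following choice the *standard kernel*. For orders one and two, use Lemma 4.2. For larger orders, use the one-sided element-wise method under (R), with the number of steps given in Theorem 4.3.

**Corollary 4.4** *There is a polynomial $P$ with the following property. Let $A_S$, $B_S$ be positive definite, let $0<\eta<1$, and suppose that $\beta_*=P(n,L,1/\eta)\,u\le1$. Apply either version of the method under (R) or (C), with the standard kernel.*

(a) *If $\beta_*\max\{\chi(A_S),\chi(B_S)\}\le1$, then assertions* (i)–(iii) *of Theorem 4.3 hold, with $\beta_*$ in place of $\beta$, with probability at least $1-\eta$.*

(b) *If the data are first perturbed as in the proof below, then* (i) *and* (ii) *hold for the original data, with the same bound and probability, without any assumption on $\chi(A_S)$ and $\chi(B_S)$.*

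*Proof* (a) Apply Theorem 4.3 to the element-wise method of order $q\le n$, with $\zeta$ in place of $\eta$. By Lemma 4.2, its own kernel never fails and has accuracy $O(qu)$. Its backward error is then $O(q^5Lu/\zeta)$. Condition (4.3) holds if the singular values of the scaled factors exceed a suitable constant times $q^{10}Lu/\zeta$.

The columns of an admissible input have norms in $[1/2,2]$, so scaling them affects only the constants. Thus the standard kernel is $(\varepsilon,\zeta)$-accurate with

$$np^2u\le\varepsilon=O(n^{10}Lu/\zeta).$$

Now apply Theorem 4.3 to the block method with $\zeta=\eta/(2K)$. The failure probability is at most $2\eta$. Since $T=O(n^3\log n)$, the number $\delta=n^3T\beta$ is at most $u$ times a polynomial in $n$, $L$ and $1/\eta$. Replacing $\eta$ by $\eta/2$ proves (a).

(b) In the two-sided version, take $\tau=4\delta$ and replace $A_S$, $B_S$ by

$$(A_S+\tau I)/(1+\tau),\qquad (B_S+\tau I)/(1+\tau).$$

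This changes the data by $O(n\tau)$ and ensures (4.3), also after rounding.

In the one-sided version, take $\tau=4n^2\delta/\eta$. Add to each element of $F_S$ and $G_S$ an independent random number, uniform on $[-\tau,\tau]$. We use a standard argument, cf. [11]. Fix all columns of a perturbed factor except one. A unit vector orthogonal to the fixed columns has a component of modulus at least $n^{-1/2}$. So the remaining column lies within distance $t$ of their span with probability at most $\sqrt n\,t/\tau$.

The smallest singular value is at least $n^{-1/2}$ times the least of these $n$ distances. It is therefore below $4\delta$ with probability at most $4n^2\delta/\tau=\eta$. If this happens for neither factor, then (4.3) holds after rounding and rescaling of the columns. The data have again changed by $O(n\tau)$.

In both versions we enlarge $P$ so that $\beta_*$ dominates $n\tau$ by a sufficiently large constant factor. The assumption $\beta_*\le1$ then also makes $\tau$ as small as the argument needs. Add the initial perturbation to the backward error and replace $\eta$ by $\eta/4$. □

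In particular, the element-wise method under (R) attains these bounds in $O(n^3\log(1/u))$ operations.

Finally, consider a pair $(\Lambda,B_S)$, where $\Lambda$ is diagonal and nonsingular, with arbitrary signs. This is the setting of the hyperbolic Jacobi method [12], [13]. The first matrix stays diagonal, so we store $\Lambda_k$ instead of $A_k$ and $D_k$. The kernel now computes the spectral decomposition of $R_B\hat\Lambda^{-1}R_B^T$, and (2.1) is replaced by

$$(R_B+E_B)\hat\Lambda^{-1}(R_B+E_B)^T=\tilde V(\hat\Lambda')^{-1}\tilde V^T. \tag{4.10}$$

The matrix $B_k$, or its factor, is updated as before.

**Theorem 4.5** *Theorem 4.3 and Corollary 4.4 hold for the pair $(\Lambda,B_S)$, with $\chi(A_S)$ omitted from the hypotheses and with the following conclusions.*

(i) *In the two-sided version, $\Lambda=C^T\Lambda_KC$ and $B_S+\Delta B=C^TC$, with $\|\Delta B\|_F\le\beta$.*

(ii) *In the one-sided version,*

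$$(G_S+\Delta G)\Lambda^{-1}(G_S+\Delta G)^T=\tilde V\Lambda_K^{-1}\tilde V^T,\qquad \|\Delta G\|_F\le\beta,$$

*where $\tilde V$ is orthogonal and within $\beta$ of the final stored factor.*

(iii) *Every eigenvalue has relative error $O(\beta\chi(B_S))$.*

*Proof* By (4.10), $\Lambda_k=Y_k^T\Lambda_{k+1}Y_k$ holds exactly. Hence $\Lambda=C_K^T\Lambda_KC_K$. The estimates for $(B_k)$ and $(G_k)$ are unchanged, and they give (i) and (ii). In both versions $C^TC$ lies between $(1-3\beta\chi(B_S))B_S$ and $(1+3\beta\chi(B_S))B_S$. So the minimax theorem gives (iii).

It remains to provide the kernel of order two. Let $\hat\Lambda=\operatorname{diag}(\ell_1,\ell_2)$ and keep the notation of Lemma 4.2. The symmetric matrix $S=R_B\hat\Lambda^{-1}R_B^T$ has

$$s_{11}=\frac{g_1^2}{\ell_1}+\frac{g_2^2}{\ell_2},\qquad s_{22}=\frac{g_3^2}{\ell_2},\qquad s_{12}=\frac{g_2g_3}{\ell_2},\qquad \det S=\frac{(g_1g_3)^2}{\ell_1\ell_2}.$$

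After relative changes $O(u)$ in $g_1$, $g_2$, $g_3$, the computed $s_{11}$ and $s_{22}$ are exact, while the computed $s_{12}$ and $\det S$ have relative errors $O(u)$. So the real and imaginary parts of $\alpha$, $\alpha'$ have relative errors $O(u)$, and the procedure of Lemma 4.2 applies.

Now $\alpha$ is real, so $\varphi=\pm1$. The procedure therefore yields the eigenvectors $v$, $\mathrm iv$ and the eigenvalues $\varphi\sigma_1$, $\varphi\sigma_2$. The relative errors $\Omega$ in the eigenvalues are absorbed by multiplying $R_B+E_B$ from the left by $\tilde V(I+\Omega)^{1/2}\tilde V^T$. This gives (4.10) with errors $O(u)$. Kernels of larger order are obtained from (ii), as in Corollary 4.4. □

## 5 Conclusions and Future Work

We have shown that the block Jacobi method for two positive definite matrices is backward stable with respect to the scaled data, with high probability. This holds under random pivoting, and under every cyclic strategy with equal blocks and random exchanges, when the transformations are applied in factored form. For these methods it answers the question of high relative accuracy raised in [6], in the real case, by a bound that depends only on the input.

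Several questions remain. The polynomial factors, especially in (4.3), are far too large to serve as practical estimates, and the dependence on $\eta$ comes from Markov's inequality alone. We have not analyzed the computed eigenvectors of the pair, complex matrices, or codes that form $\hat Z$ explicitly. It would also be useful to replace the coin by an inexpensive deterministic rule.

## References

1. Bai, Z., Demmel, J.W.: Computing the generalized singular value decomposition. SIAM J. Sci. Comput. 14, 1464–1486 (1993).
2. Demmel, J., Veselić, K.: Jacobi's method is more accurate than QR. SIAM J. Matrix Anal. Appl. 13, 1204–1245 (1992).
3. Detherage, I., Shah, R.: Matrix factorizations with uniformly random pivoting. arXiv:2505.02023 (2025).
4. Drmač, Z.: A tangent algorithm for computing the generalized singular value decomposition. SIAM J. Numer. Anal. 35, 1804–1832 (1998).
5. Hari, V.: Globally convergent Jacobi methods for positive definite matrix pairs. Numer. Algorithms 79, 221–249 (2018).
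6. Hari, V.: On the global convergence of the block Jacobi method for the positive definite generalized eigenvalue problem. Manuscript.
7. Higham, N.J.: Accuracy and Stability of Numerical Algorithms, 2nd edn. SIAM, Philadelphia (2002).
8. Matejaš, J., Hari, V.: The high relative accuracy of the HZ method. Appl. Math. Comput. 433 (2022).
9. Novaković, V., Singer, S.: Implicit Hari–Zimmermann algorithm for the generalized SVD on the GPUs. arXiv:1909.00101 (2019).
10. Novaković, V., Singer, S., Singer, S.: Blocking and parallelization of the Hari–Zimmermann variant of the Falk–Langemeyer algorithm for the generalized SVD. Parallel Comput. 49, 136–152 (2015).
11. Sankar, A., Spielman, D.A., Teng, S.-H.: Smoothed analysis of the condition numbers and growth factors of matrices. SIAM J. Matrix Anal. Appl. 28, 446–476 (2006).
12. Slapničar, I.: Highly accurate symmetric eigenvalue decomposition and hyperbolic SVD. Linear Algebra Appl. 358, 387–424 (2003).
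13. Veselić, K.: A Jacobi eigenreduction algorithm for definite matrix pairs. Numer. Math. 64, 241–269 (1993).
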